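# Exactness is not enough: branch-and-bound lower bounds for penalty reformulations of integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract** An exact penalty turns a zero-one program into a continuous problem, and its weight is usually kept as small as exactness permits. We show that this can be disastrous for global solvers that subdivide the unit cube into boxes. For every $\gamma>0$ we construct linear zero-one programs in $n$ variables, with coefficients in $\{0,\pm1\}$, that are solved by one integer branching and for which the standard penalties are exact at a parameter independent of $n$. Nevertheless, for every penalty bounded by $\rho$ times the distance to $\{0,1\}^n$, the continuous problem requires $2^{(1-\gamma)n}$ boxes as long as $\rho n\le 2^{cn/d^2}$, where $c=c(\gamma)>0$. Here each box may be bounded by exact global minimization of a Lagrangian with polynomial multipliers and total degree $d$. For convex quadratic constraints, separable penalties and sum-of-squares bounds of order $d$, the same number of boxes is needed up to weight $2^{2^{cn/d}}$. Conversely, singly and doubly exponential weights, respectively, suffice to reproduce any integer branch-and-bound tree on problems with polynomially bounded data.

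**Keywords** Integer programming · Global optimization · Exact penalty functions · Branch-and-bound · Lower bounds

## 1 Introduction

Integrality constraints can be replaced by a penalty term in the objective function. The idea goes back to Raghavachari [16] and was extended to nonlinear problems in [5] and to a wide class of penalty terms in [12]. The least weight that makes such a reformulation exact has been studied from [10] up to recent work such as [4]. In [13], Lucidi and Rinaldi pass the penalized problem to a continuous global solver, such as BARON [20] or $\alpha$-BB [1], and strengthen the penalty only finitely many times. They argue that an unnecessarily strong penalty makes the solver's task harder, and they compare node counts with those of a solver that treats integrality directly.

Equivalence theorems say that the two problems have the same minimizers. They leave open the question on which the approach depends: *once the penalty is exact, can a continuous solver prove optimality about as efficiently as integer branching?*

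We give a negative answer for solvers that branch on boxes in the original variables. In our examples, integer branching needs two leaves, while the exact reformulation needs almost $2^n$.

- For linear problems with coefficients in $\{0,\pm1\}$, this persists until the weight is exponential in $n$ (Theorem 1). The penalty may be any nonnegative function that vanishes on $\{0,1\}^n$ and has Hölder growth, and its nonconvexity may be handled exactly on every box.
- For convex quadratic constraints, separable penalties and sum-of-squares bounds, it persists until the weight is doubly exponential (Theorem 2).
- For bounds of fixed degree, both growth rates are correct, up to a factor $\log n$ in the exponent in the first case (Proposition 2).

Classical lower bounds such as [3,9] concern problems that are hard for integer branching itself. The closest results known to us are trade-offs between degree and coefficient size in algebraic proofs [6,15,17]. They do not involve penalties or branching.

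Several ideas in our proofs are borrowed. The geometric decay in Lemma 3 follows Beigel's argument for perceptrons [2]; see [21] for a dual form. We also use symmetrization [14] and interpolation at perfect squares, as in [19]. Theorem 2 uses a device of Raghavendra and Weitz [17], who replace the real variables of a squaring chain [15] by sums of binary variables and apply Grigoriev's theorem [7].

Section 2 describes the class of solvers and compares it with integer branching. Sections 3 and 4 contain the two lower bounds. Section 5 applies them to the algorithm of [13].

## 2 A general comparison result

We consider the problem

$$\min\{f(x): x\in C\cap\{0,1\}^n\},\qquad C=\{x\in[0,1]^n: g_j(x)\ge0,\ j=1,\dots,m\}, \tag{1}$$

and its reformulation

$$\min\{F(x):x\in C\},\qquad F=f+\varphi . \tag{2}$$

The penalty $\varphi$ is *exact* if (1) and (2) have the same minimizers. We write $\bar x$ for a binary point nearest to $x$, and

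$$\Delta(x)=\|x-\bar x\|_1=\sum_i\min\{x_i,1-x_i\}.$$

Two assumptions are in force throughout.

**Assumption 1** Problem (1) is feasible and $n\ge2$. The function $f$ is linear with coefficients in $\{0,\pm1\}$. Each $g_j$ is a concave polynomial of degree at most two with integer coefficients.

**Assumption 2** There are $\rho\ge1$ and $\alpha\in(0,1]$ such that $0\le\varphi(x)\le\rho\,\Delta(x)^\alpha$ on $[0,1]^n$.

We call $\rho$ the *weight*. The penalty need not be separable or concave, and it may depend on the instance.

Let $f^*$ be the optimal value of (1) and set $v=f^*-1$. We ask the solver to prove only that $F>v$ on $C$. Since $f$ takes integer values at binary points, this suffices to establish the lower bound $f^*$ for (1). When the penalty is exact, any solution of (2) with a certified gap below one proves at least this much.

A *box* is a product of nonempty subintervals of $[0,1]$, not necessarily closed.

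**Definition 1** For a box $Q$ and an integer $d\ge1$, let $\mathcal K_d(Q)$ be the set of finite sums of terms

$$h\,g_{j_1}\cdots g_{j_k},\qquad k\ge1,\quad \deg h+k\le d,$$

where $h$ is any polynomial that is nonnegative on $Q$, and indices may repeat. The box is *$d$-fathomed* if there are $\theta\ge0$ and $P\in\mathcal K_d(Q)$ such that

$$\theta\,(F(x)-v)>P(x)\qquad\text{for all }x\in Q. \tag{3}$$

We denote by $N_d(\varphi)$ the least number of $d$-fathomed boxes that cover $[0,1]^n$.

Since $P\ge0$ on $C\cap Q$, inequality (3) proves $F>v$ there. Nothing is charged for finding $P$ or for verifying (3), although verification is itself a global optimization problem. The definition includes the following standard operations.

*Convex underestimation.* Let $Q$ be closed, and let $G\le F$ be continuous and convex on $Q$, with $G>v$ on $C\cap Q$. Then $\max\{G-v,-g_1,\dots,-g_m\}$ is positive on $Q$. By the minimax theorem, so is some convex combination of these functions. Hence $Q$ is $1$-fathomed. This covers secants, convex envelopes and $\alpha$-BB underestimators.

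*Polynomial relaxations.* A degree-$d$ dual certificate of a bound above $v$, from the reformulation-linearization technique [18] or the Lasserre hierarchy [11], gives (3). It may be combined with any inequalities that are valid on the whole box.

*Range reduction.* Suppose a bound $x_i\le b$ is derived from an inequality $\theta(F-v)-P\ge x_i-b$ on $Q$. Then the discarded part $Q\cap\{x_i>b\}$ is fathomed, and we count it as one box.

For comparison, an *integer tree* branches by fixing a free variable to $0$ or $1$. Its leaves are faces of the cube that contain no point of $C$ with $f\le v$. A *spatial tree* branches by splitting the interval of one variable in two.

**Proposition 1**

(i) *If $\varphi'\ge\varphi$, then $N_d(\varphi')\le N_d(\varphi)$.*

(ii) *If the $g_j$ are affine, a spatial tree with $N$ leaves, all $1$-fathomed, yields an integer tree with at most $N$ leaves.*

*Proof* Part (i) is immediate from (3).

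For (ii), associate with each box the face spanned by its binary points. A split either leaves all these points in one child, in which case we keep only that child, or it acts on the face as an integer branching. At a remaining leaf, the affine function $\theta(f-v)-P$ is positive at the vertices of the face, because $\varphi$ vanishes there. It is therefore positive on the whole face, so the face has no point of $C$ with $f\le v$. □

A sufficiently strong penalty recovers all of integer branching.

**Proposition 2** *Suppose that (1) has an integer tree with $N$ leaves. There is $\tau\in(0,1]$ such that $N_1(\varphi)\le 2N-1$ whenever*

$$\varphi(x)\ge n\quad\text{for all $x$ having a coordinate in }\Big[\frac{\tau}{2n},\,1-\frac{\tau}{2n}\Big]. \tag{4}$$

*If the $g_j$ are affine and their variables have coefficients of absolute value at most $K$, where $K\ge1$, one can take $\tau=(K\sqrt n)^{-n}$. In general, if $m$ and all coefficients are polynomially bounded in $n$, one can take $\tau=2^{-2^{O(n)}}$.*

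*Proof* The set $Z=\{x\in C:f(x)\le v\}$ is compact and convex. For a leaf that fixes $x_i=a_i$, $i\in I$, put $\ell(x)=\sum_{i\in I}|x_i-a_i|$. On the cube, $\ell$ is affine with integer coefficients, and it is positive on $Z$. Choose $\tau\in(0,1]$ so that $\ell\ge\tau$ on $Z$ for every leaf, and let $\tau'=\tau/(2n)$.

Replace each branching by the three intervals $[0,\tau']$, $[\tau',1-\tau']$ and $[1-\tau',1]$. On each of the $N-1$ middle boxes, $F\ge f+n\ge f^*>v$. On each of the other $N$ boxes, the corresponding $\ell$ is at most $\tau/2$. Such a box misses $Z$ and is $1$-fathomed by the underestimator $G=f$.

It remains to estimate $\tau$ when $Z\ne\emptyset$. In the affine case, $\ell$ attains its minimum at a vertex of $Z$, and Cramer's rule with Hadamard's inequality gives the stated value.

In the quadratic case we use the main theorem of [8]. Consider a set in $\mathbb R^n$ defined by $m'$ weak polynomial inequalities, and a further polynomial to be minimized. Suppose all these polynomials have degree at most two and integer coefficients bounded by $H$. Then a nonzero minimum over a compact connected component has absolute value at least $\big(2^{4+n/2}\max\{H,2n+2m'\}\big)^{-n4^n}$. Applying this to $\ell$ and $Z$ completes the proof. □

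For example, the penalty $\rho\sum_i x_i(1-x_i)$ satisfies (4) when $\rho\ge4n^2/\tau$.

## 3 A lower bound for linear problems

Let $B\ge2$ be even and let $M,K\ge1$ be integers. We use variables $z,u_1,u_2$ and $M$ *blocks* of variables $x_{j1},\dots,x_{jB}$, so that $n=BM+3$. We abbreviate

$$t_j=\sum_{i=1}^Bx_{ji}-\frac B2,\qquad S_j=z+t_1+\dots+t_j,\qquad S_0=z .$$

The problem, in which all $n$ variables are binary, is

$$\begin{aligned}\min\ &-u_1-u_2\\ \text{s.t. }& t_j\le KS_{j-1}, && j=1,\dots,M,\\ &u_i\le KS_M,\quad z+u_i\le1, && i=1,2.\end{aligned} \tag{5}$$

For $K=1$, every variable has coefficients in $\{0,\pm1\}$. We first check that (5) is easy and has a small exactness threshold.

**Lemma 1** *Problem (5) has $f^*=0$ and an integer tree with two leaves. Moreover, $f+2K\Delta\ge0$ on $C$. Every penalty $\varphi\ge3K\Delta$ is exact and has $N_1(\varphi)\le2^n$.*

*Proof* Let $x\in C$. If $z=1$, then $u_1=u_2=0$. If $z=0$, induction gives $S_j\le0$ for all $j$, so again $u_1=u_2=0$. Binary points with $z=u_1=u_2=0$ and all $t_j=0$ are feasible. Thus $f^*=0$, and branching on $z$ suffices.

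If $\Delta(x)<1/K$, each integer $g_j(\bar x)$ exceeds $-1$. Then $\bar x$ is feasible and $f(x)\ge-\Delta(x)$. Otherwise $f(x)\ge-2\ge-2K\Delta(x)$. This proves the inequality and exactness.

Finally, halve every coordinate. On each of the resulting $2^n$ closed boxes, $f+2K\Delta$ is an affine underestimator of $F$ that fathoms the box. □

The main argument needs one fact about extrapolation.

**Lemma 2** *Let $R$ be a univariate polynomial of degree less than $d$ that is nonnegative at the points $8i^2$, $i=1,\dots,d$. Then $R(0)\le2\sum_{i=1}^dR(8i^2)$.*

*Proof* Lagrange interpolation gives $R(0)=\sum_i\lambda_iR(8i^2)$, where

$$|\lambda_i|=\prod_{\substack{1\le j\le d\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le2 .\qquad\square$$

For $\eta\in(0,1/2]$, let $T_\eta$ be the set of points in which $z=\eta$, $u_1=u_2=1-\eta$, and every block is binary with $t_j=0$. It has $A^M$ elements, where

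$$A=\binom B{B/2}\ge\frac{2^B}{B+1}.$$

If a box $Q$ meets $T_\eta$, then $Q\cap T_\eta$ is a product of sets of patterns, one set for each block. We call a block *open* in $Q$ if its set contains at least two patterns.

**Lemma 3** *Let $d,k,L\ge1$ be integers, $D=8d^2$ and $\eta=(K+1)^{-k}$. Suppose that*

$$2\eta+\rho(4\eta)^\alpha+\rho n(K+1)^{-L-1}\le1 . \tag{6}$$

*If a box $Q$ meets $T_\eta$ and has at least $k+D(L+1)$ open blocks, then $Q$ is not $d$-fathomed.*

*Proof* We construct a probability measure with finite support in $Q$ such that $\mathbb EF\le-1=v$ and $\mathbb EP\ge0$ for all $P\in\mathcal K_d(Q)$. This contradicts (3).

*Step 1: a subset of $Q$.* Fix $\hat x\in Q\cap T_\eta$. In an open block, a second pattern differs from that of $\hat x$ both at a zero and at a one. The intervals of these two coordinates equal $[0,1]$. By moving one of them we can give $t_j$ any value in $[-1,1]$ without leaving $Q$.

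Let $j_0$ be the index of the $(k+D-1)$-th open block. We call blocks $1,\dots,j_0$ the *head*, and define two settings of it.

- In $H^0$, the first open block has $t_j=-\eta$.
- In $H^1$, the $i$-th open block has $t_j=K(K+1)^{i-1}\eta$ for $i\le k$, and the next $D-1$ open blocks have $t_j=1$.

In both settings the remaining head blocks are as in $\hat x$. Both satisfy $t_j\le KS_{j-1}$ for all $j\le j_0$. They give $S_{j_0}=0$ and $S_{j_0}=D$, respectively. Hence, for $s_0\in[0,D]$, the setting

$$H(s_0)=(1-s_0/D)H^0+(s_0/D)H^1$$

satisfies the same constraints and has $S_{j_0}=s_0$.

Divide the next $DL$ open blocks, in order, into *groups* $1,\dots,L$ of $D$ blocks each. In each such block choose a coordinate $y_j$ that is zero in $\hat x$ and has interval $[0,1]$. Let $Y\subseteq Q$ consist of the points with head $H(s_0)$ for some $s_0\in[0,D]$, arbitrary binary values $y_j$, and all other coordinates as in $\hat x$. Write $s_l$ for the sum of the $y_j$ in group $l$.

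We call a constraint *critical of rank $l$* if it is $KS_{j-1}-t_j\ge0$ for a block $j$ in group $l$. The two constraints $KS_M-u_i\ge0$ are critical of rank $L+1$. All other constraints hold throughout $Y$. On $Y$, a critical constraint function of rank $l$ has the form

$$g=K(s_0+\dots+s_{l-1})+e,\qquad e\ge-1. \tag{7}$$

For $l\le L$, the term $e$ depends only on group $l$ and vanishes when $s_l=0$. For $l=L+1$, it equals $\eta-1$.

*Step 2: the measure.* Put

$$w_i=\frac2{8Ki^2-1},\qquad \kappa=\sum_{i=1}^dw_i\le\frac{2}{7K}\cdot\frac{\pi^2}{6}<\frac1{K+1}.$$

Let $\pi_0$ give mass $w_i$ to $s_0=8i^2$, for $i=1,\dots,d$. For $1\le l\le L$, let $\pi_l$ spread mass $w_i$ uniformly over the settings of group $l$ with $s_l=8i^2$.

For $0\le l\le L+1$, define a measure $\mu_l$ on $Y$ by setting $s_0=\dots=s_{l-1}=0$ and distributing the rest according to $\pi_l\otimes\dots\otimes\pi_L$. Its mass is $\kappa^{L+1-l}$; in particular, $\mu_{L+1}$ is a unit point mass. Our probability measure is the normalization of $\mu=\sum_l\mu_l$.

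*Step 3: the objective.* On $Y$ we have $f=-2+2\eta$. On the support of $\mu_l$ with $l\ge1$, we have $\Delta=4\eta$. Also, $\varphi\le\rho n$ everywhere, and $\mu_0$ carries at most a fraction $\kappa^{L+1}$ of the total mass. Therefore (6) gives $\mathbb EF\le-1$.

*Step 4: the multipliers.* It suffices to treat a single term $P=h\,g_{j_1}\cdots g_{j_q}$. Write $P=\tilde h\,G$, where $G$ is the product of the critical factors. Then $\tilde h\ge0$ on $Y$. If there is no critical factor, we are done. Otherwise $\deg\tilde h<d$. Let $l$ be the least rank occurring in $G$.

By (7), $P$ vanishes on the support of $\mu_{l'}$ for $l'>l$. For $l'<l$, all critical factors are positive on the support of $\mu_{l'}$, since $s_{l'}\ge8$. Thus it is enough to prove

$$\int P\,d\mu_l+\int P\,d\mu_{l-1}\ge0. \tag{8}$$

Fix $x$ in the support of $\mu_l$. For $a\in\{0,\dots,D\}$, obtain $x(a)$ from $x$ by changing $s_{l-1}$ from $0$ to $a$. If $l=1$, this means using the head $H(a)$. If $l>1$, it means choosing a uniformly random setting of group $l-1$ with $a$ ones.

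Let $R(a)\ge0$ be the mean of $\tilde h(x(a))$. Then $R$ agrees with a polynomial in $a$ of degree less than $d$. For $l=1$ this holds because $H$ is affine. For $l>1$ it holds because a product of $i$ distinct variables of the group has mean $\binom ai/\binom Di$.

Let $e_1,e_2,\dots\ge-1$ be the values of the critical factors at $x$. By (7),

$$G(x(a))=\prod_\nu(Ka+e_\nu),$$

which does not depend on the random choice. The left side of (8) is the integral, with respect to $\mu_l$, of

$$R(0)\,G(x)+\sum_{i=1}^dw_i\,R(8i^2)\prod_\nu(8Ki^2+e_\nu). \tag{9}$$

If $G(x)\ge0$, this is nonnegative. Suppose $G(x)<0$, so that some $e_\nu$ is negative. For $a\ge8$, we have $Ka+e_\nu\ge|e_\nu|$ for every $\nu$, and $Ka+e_\nu\ge(Ka-1)|e_\nu|$ when $e_\nu<0$. Hence (9) is at least

$$|G(x)|\Big(-R(0)+2\sum_{i=1}^dR(8i^2)\Big),$$

which is nonnegative by Lemma 2. This proves (8). □

The main result now follows by counting.

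**Theorem 1** *For every $\gamma\in(0,1)$ and $\alpha\in(0,1]$ there are an even integer $B$ and constants $c>0$ and $M_0$ with the following property. Consider Problem (5) with $M\ge M_0$ and any $K\ge1$. If $\varphi$ satisfies Assumption 2 and*

$$d^2\le cn,\qquad \rho\,n\le(K+1)^{cn/d^2},$$

*then $N_d(\varphi)\ge2^{(1-\gamma)n}$.*

*Proof* Choose $B$ so that $A\ge2^{(1-\gamma/4)B}$, and set

$$c=\frac{\alpha\gamma}{150B},\qquad r=\Big\lfloor\frac{\gamma M}2\Big\rfloor,\qquad k=\Big\lfloor\frac r2\Big\rfloor,\qquad L+1=\Big\lfloor\frac r{16d^2}\Big\rfloor .$$

For large $M$ we have $r\ge\gamma n/(3B)$ and $k\ge\gamma n/(8B)$. Consequently,

$$L+1\ge\frac{3cn}{d^2}-1\ge\frac{cn}{d^2}+1,\qquad \alpha k\ge2cn .$$

So $L\ge1$, and the last term on the left of (6) is at most $1/2$. The first two terms sum to at most $6\cdot2^{-cn}$. Thus (6) holds for $M\ge M_0$, where $M_0$ does not depend on $K$ or $d$.

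Since $k+8d^2(L+1)\le r$, Lemma 3 shows that a $d$-fathomed box meeting $T_\eta$ has fewer than $r$ open blocks. It therefore contains at most $A^r$ points of $T_\eta$. Enlarging $M_0$ if necessary, any cover has at least

$$A^{M-r}\ge2^{(1-3\gamma/4)BM}\ge2^{(1-\gamma)n}$$

boxes. □

Fix $d$, and consider the weight at which the quadratic penalty reproduces integer branching on every linear problem with coefficients bounded by $K$. By Theorem 1 and Proposition 2, it lies between $(K+1)^{\Omega(n)}$ and $4n^2(K\sqrt n)^n$. For $K\ge\sqrt n$ it is therefore $K^{\Theta(n)}$. Exactness on (5), by contrast, holds already at weight $6K$.

For $K=1$ and polynomial weight, Theorem 1 allows degrees of order $\sqrt{n/\log n}$. This range is optimal up to logarithmic factors.

**Proposition 3** *Suppose that the $g_j$ are affine, with variable coefficients in $\{0,\pm1\}$, and that $\varphi\ge2n\Delta$. Then $N_d(\varphi)=1$ for some $d=O(\sqrt n\log(mn))$.*

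*Proof* Ignore the constraints that hold on the whole cube. The others satisfy $g_j\le n$ on it. Let

$$h(s)=\frac{U(1-2s/n)^2}{2mn},$$

where $U$ is the Chebyshev polynomial of the first kind of degree $k$. Then $s\,h(s)\le1/(2m)$ for $s\le n$. Since $U(1+1/n)\ge\frac12(1+\sqrt{2/n})^k$, some $k=O(\sqrt n\log(mn))$ gives $s\,h(s)\le-n-1$ for $s\le-1/2$.

Set $P=\sum_jh(g_j)g_j$. Then $P\in\mathcal K_{2k+1}([0,1]^n)$ and $P\le1/2$ on the cube. If $\Delta(x)\ge1/2$, or if $\bar x$ is feasible, then $F(x)\ge f^*$, so $F(x)-v\ge1>P(x)$. Otherwise some $g_j(x)\le-1/2$, and $P(x)<1-n\le F(x)-v$. □

## 4 A lower bound for convex quadratic problems

The feasible region in [13] may be any compact convex set. Convex quadratic constraints already raise the necessary weight by a further exponential, provided the bounds come with explicit certificates.

In this section the penalty is *separable*: $\varphi(x)=\sum_i\omega_i(x_i)$, with $\omega_i\ge0$ and $\omega_i(0)=\omega_i(1)=0$.

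**Definition 2** A box $Q$ is *$d$-sos-fathomed* if, for some $\theta\ge0$,

$$\theta(F-v)=h_0+\sum_{i\ge1}h_i\,q_i^2\,G_i\qquad\text{on }Q. \tag{10}$$

Here the sum is finite, and:

- each $h_i$ is an arbitrary nonnegative function on $Q$ of at most $d$ variables, with $h_0$ positive;
- each $q_i$ is a polynomial of degree at most $d$;
- each $G_i$ is a possibly empty product of at most $d$ constraint functions.

This definition still includes the dual certificates given by univariate envelopes and by the relaxations of [11,18].

With the notation of Sect. 3, consider the binary problem

$$\begin{aligned}\min\ &-u_1-u_2\\ \text{s.t. }& t_j^2\le S_{j-1}, && j=1,\dots,M,\\ &u_i\le S_M,\quad z+u_i\le1, && i=1,2.\end{aligned} \tag{11}$$

**Lemma 4** *Problem (11) has $f^*=0$ and an integer tree with two leaves. Every penalty $\varphi\ge5\Delta$ is exact.*

*Proof* On $C$, the value $z=0$ forces all $t_j=0$. The first claim follows as in Lemma 1.

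Let $x\in C$ with $\Delta(x)<1/2$. Then $\bar x$ satisfies the linear constraints. Suppose that some $\bar u_i=1$. Then $\bar z=0$ and $S_M(\bar x)\ge1$, so there is a first index $j$ with $t_j(\bar x)\ne0$. Let $\delta$ be the contribution of block $j$ to $\Delta(x)$. We obtain

$$1-2\delta\le(1-\delta)^2\le t_j(x)^2\le S_{j-1}(x)\le\Delta(x)-\delta ,$$

which contradicts $\Delta(x)<1/2$. Thus $f(x)\ge-\Delta(x)$ when $\Delta(x)<1/2$. Since $f\ge-2$ always, $f+4\Delta\ge0$ on $C$, and exactness follows. □

For an integer $\nu\ge1$ and a real number $s$, define a linear functional $E_{\nu,s}$ on the functions on $\{0,1\}^\nu$ by

$$E_{\nu,s}\Big[\prod_{i\in I}y_i\Big]=\binom s{|I|}\Big/\binom\nu{|I|}.$$

**Lemma 5** (Grigoriev) *We have $E_{\nu,s}[(\sum_iy_i-s)\,q]=0$ whenever $\deg q<\nu$. If $a$ is an integer with $a\le s\le\nu-a$, then $E_{\nu,s}[q^2]\ge0$ whenever $\deg q\le a$.*

*Proof* The first statement is checked directly on monomials. The second is the positivity result of [7]. □

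**Theorem 2** *For every $\gamma\in(0,1)$ and $\alpha\in(0,1]$ there are an even integer $B_0$ and constants $c>0$ and $M_0$ with the following property. Let $d\ge1$, and consider Problem (11) with $B=B_0d$ and $M\ge M_0$. If $\varphi$ is separable and satisfies Assumption 2 with*

$$\rho\le2^{2^{cn/d}},$$

*then every cover of $[0,1]^n$ by $d$-sos-fathomed boxes has at least $2^{(1-\gamma)n}$ members.*

*Proof* Choose $B_0\ge6$ so large that, for all $d$,

$$A\ge2^{(1-\gamma/4)B},\qquad \binom B{3d}\le(eB_0/3)^{3d}\le2^{\gamma B/4}.$$

Set $c=\gamma/(16B_0)$, $k=\lfloor\gamma M/4\rfloor$ and $\eta=2^{-2^k}$. Since $cn/d\le\gamma M/8$, for large $M$ we have, uniformly in $d$,

$$2\eta+\rho(3\eta)^\alpha\le1. \tag{12}$$

Let $Q$ be a box containing a point $\hat x\in T_\eta$. Call a coordinate *free* if its interval is $[0,1]$. Call a block *wide* if $\hat x$ has at least $3d$ free zeros and at least $3d$ free ones in it. We claim that a $d$-sos-fathomed box has at most $k$ wide blocks.

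Suppose instead that there are at least $k+1$. Assign to the first $k+1$ of them, in order, the target values

$$t_j^\circ=2^{-2^{k-1}},\ 2^{-2^{k-2}},\ \dots,\ 2^{-2},\ \tfrac12,\ \tfrac12,$$

and put $t_j^\circ=0$ for every other block. Together with $z=\eta$ and $u_1=u_2=1-\eta$, these values satisfy all the inequalities in (11).

Let $Y\subseteq Q$ be obtained from $\hat x$ by giving arbitrary binary values to the free coordinates of these $k+1$ blocks. On such a block $j$, with $\nu$ free coordinates of which $b$ equal one in $\hat x$, use the functional $E_{\nu,\,b+t_j^\circ}$. Note that $\nu\ge6d$ and $2d\le b+t_j^\circ\le\nu-2d$.

Let $E$ be the tensor product of these functionals. Then $E[1]=1$. By Lemma 5, and because tensor products of positive semidefinite forms are positive semidefinite, $E[q^2]\ge0$ whenever $\deg q\le2d$.

Apply $E$ to (10). On $Y$, both $h_i$ and $\sqrt{h_i}$ agree with polynomials of degree at most $d$. Each term $h_iq_i^2G_i$ thus has degree at most $5d$. The first part of Lemma 5 lets us replace $G_i$ by its value $G_i^\circ\ge0$ at the targets. Therefore

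$$E[h_iq_i^2G_i]=G_i^\circ\,E\big[(\sqrt{h_i}\,q_i)^2\big]\ge0 .$$

The same argument, applied to $h_0-\min_Yh_0$, gives $E[h_0]\ge\min_Yh_0>0$. So the right side of (10) has a positive value under $E$.

On the other hand, separability makes $F$ constant on $Y$, with value at most $-2+2\eta+\rho(3\eta)^\alpha$. By (12), this is at most $v=-1$. This contradiction proves the claim.

A block that is not wide has at most $\binom B{3d}$ patterns in $Q\cap T_\eta$. Hence a fathomed box contains at most $A^k\binom B{3d}^M$ points of $T_\eta$. For large $M$, any cover has at least

$$A^{M-k}\binom B{3d}^{-M}\ge2^{(1-3\gamma/4)BM}\ge2^{(1-\gamma)n}$$

members. □

**Remark 1** For fixed $d$, the doubly exponential rate is optimal. Indeed, when $\varphi$ is separable, the boxes of Proposition 2 are $1$-sos-fathomed.

On a middle box, $F-v$ is a positive constant plus nonnegative univariate functions. On each other box, the minimax argument produces a positive convex quadratic $\theta(f-v)-\sum_j\lambda_jg_j$ with $\lambda_j\ge0$. Expanding this quadratic at its minimizer over the box writes it as a positive constant, plus nonnegative univariate linear terms, plus a sum of squares. Adding $\theta\varphi+\sum_j\lambda_jg_j$ gives (10).

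## 5 Consequences for the exact penalty algorithm

For binary variables, and after subtraction of a constant, the penalties (24)–(29) of [13] have the form $\sum_i\omega_\varepsilon(x_i)$. With $0<p<1$ and $\hat t=\min\{t,1-t\}$, the function $\omega_\varepsilon(t)$ is one of

$$\log\Big(1+\frac{\hat t}\varepsilon\Big),\qquad \log\Big(1+\frac{t(1-t)}{\varepsilon(1+\varepsilon)}\Big),\qquad \frac{(\hat t+\varepsilon)^p-\varepsilon^p}\varepsilon,$$

$$\frac{(t+\varepsilon)^p+(1-t+\varepsilon)^p-\varepsilon^p-(1+\varepsilon)^p}\varepsilon .$$

Each is concave, is symmetric about $1/2$, and vanishes at $0$. Comparison with the chord and with the tangent at $0$ gives

$$\lambda(\varepsilon)\,\Delta\le\varphi\le\max\{1,\varepsilon^{-2}\}\,\Delta, \tag{13}$$

where $\lambda(\varepsilon)=2\omega_\varepsilon(1/2)\to\infty$ as $\varepsilon\to0$. In particular, these penalties are exact for (5) with $K=1$, and for (11), below a threshold that does not depend on $n$.

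At iteration $k$, the EXP-MIP algorithm of [13] computes a $\delta^k$-global minimizer $x^k$ of (2). It multiplies $\varepsilon^k$ by a fixed $\sigma\in(0,1)$ only if $x^k$ is not binary and

$$F(x^k)-F(\bar x^k)\le\varepsilon^k\beta\,\|x^k-\bar x^k\| . \tag{14}$$

Here we have taken the exponent in the test to be one, as is appropriate for linear $f$. Any $\ell_q$ norm may be used.

**Corollary 1** *Fix $\gamma\in(0,1)$, one of the penalties above, and the parameters $\varepsilon^0,\beta,\sigma$. There is $c'>0$ such that the following holds for the problems of Theorem 1 with $K=1$, $\alpha=1$ and $n$ large. The parameters $\varepsilon^k$ generated by EXP-MIP stay above a positive constant independent of $n$. At every iteration, a proof that $F>f^*-1$ on $C$ by $d$-fathomed boxes, with $d\le c'\sqrt{n/\log n}$, uses at least $2^{(1-\gamma)n}$ boxes.*

*Proof* By (13), the left side of (14) is at least $(\lambda(\varepsilon^k)-1)\Delta(x^k)$. The right side is at most $\varepsilon^k\beta\Delta(x^k)$. So the test fails at every nonbinary point once $\varepsilon^k$ is below some $\bar\varepsilon$ independent of $n$. Hence $\varepsilon^k\ge\min\{\varepsilon^0,\sigma\bar\varepsilon\}$. By (13) the weights are bounded, and Theorem 1 applies. □

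Thus, on these problems, the test that ends the updating also keeps the solver in the exponential regime. For fixed $d$, Theorem 1 and (13) show that any rule reducing $\varepsilon$ by a fixed factor needs $\Omega(n)$ updates to leave that regime. On the problems of Theorem 2, with sum-of-squares bounds, it needs $2^{\Omega(n)}$ updates, and the final $\varepsilon$ has exponentially many digits when written as a fraction.

**Remark 2** Our bounds count boxes in the original variables, in exact arithmetic. They do not cover branching on general linear forms or on auxiliary variables, nor cuts that use integrality directly. They also do not contradict the numerical difficulties reported in [13] for very small $\varepsilon$. Rather, they show that within this class of solvers, extreme parameter values cannot always be avoided without paying for almost complete enumeration.
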